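# Deterministic Fixed Point Methods with Relative Perturbations: The Trade-off between Precision and the Number of Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract :** Let $T$ be a nonexpansive mapping of $\mathbb R^d$ with a fixed point in the unit ball. We study how many evaluations of $x-Tx$, each with relative error at most $\sigma$, a deterministic method needs in the worst case to find a point with $\|x-Tx\|\le\varepsilon$. Without errors, $O(d\ln(1/\varepsilon))$ evaluations are known to suffice. For fixed $d$ and $\sigma=\varepsilon^a$ with fixed $a>0$, we prove that the exact order as $\varepsilon\to0$ is $(\ln(1/\varepsilon))^{\min\{d,\lceil 1/(2a)\rceil\}}$. For fixed $d$ and fixed $0<\sigma\le10^{-3}d^{-4}$, it is $(\ln(1/\varepsilon))^d$. If $\sigma$ depends only on $\varepsilon$, the number of evaluations is polynomial in $d$ and $\ln(1/\varepsilon)$ for small $\varepsilon$ if and only if $\sigma$ is eventually bounded by a positive power of $\varepsilon$. The lower bounds already hold when $I-T$ is the gradient of a smooth convex function.

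**Keywords :** fixed point; generalized equilibrium problem; nonexpansive mapping; oracle complexity; perturbation.

**2020 Mathematics Subject Classification :** 47H05; 47H09; 47H10; 65Y20; 90C25.

## 1 Introduction

Let $\mathbb R^d$ carry the Euclidean norm, and let $F(T)$ denote the set of fixed points of a mapping $T:\mathbb R^d\to\mathbb R^d$. Recall that $T$ is

- *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$;
- *firmly nonexpansive* if $\langle Tx-Ty,x-y\rangle\ge\|Tx-Ty\|^2$ for all $x,y$.

Given a nonexpansive $T$ with a fixed point in the closed unit ball, and $\varepsilon\in(0,1)$, we consider the problem of finding $x$ such that

$$\|x-Tx\|\le\varepsilon. \tag{1.1}$$

Smooth convex minimization, common fixed point problems and the generalized equilibrium problem of [1] all lead to (1.1). Throughout, $L=\ln(1/\varepsilon)$.

The iterations of Mann [2] and Halpern [3] use exact values of $T$, which a computation rarely supplies. For this reason Yao and Shahzad [4] and Chuang et al. [5] added perturbations to them. In 2016, Wattanataweekul [6] treated common fixed point and generalized equilibrium problems by a scheme with the step

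$$x_{n+1}=\alpha_nw_n+\beta_ny_n+\gamma_nT_ny_n, \tag{1.2}$$

and proved strong convergence, under conditions on the parameters, when the perturbations $w_n$ converge. Such theorems describe errors which a given scheme tolerates. They leave open how much precision the problem itself requires, and what a lack of precision costs.

A fixed number of significant digits corresponds to a relative error. Instead of $x-Tx$, one obtains a vector $v$ with

$$\|v-(x-Tx)\|\le\sigma\|x-Tx\|. \tag{1.3}$$

Rockafellar [7] used a criterion of this type with summable tolerances. Solodov and Svaiter [8] allowed a constant tolerance, provided that an exact point of the graph of the underlying monotone operator is known. Alacaoglu et al. [9] showed that tolerances of order $1/(\sqrt n\ln n)$ preserve the rate $O(1/n)$ of Halpern's iteration. Recently, Vasin and Gasnikov [10] proved that a fixed relative error rules out the classical accelerated rate for a class of gradient methods. These rates are independent of the dimension.

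When $\varepsilon$ is small compared with $1/d$, cutting methods are far faster. Sikorski et al. [11] applied the ellipsoid method to fixed points, and Huang et al. [12] solved (1.1) with $O(dL)$ exact evaluations. However, the cut given by (1.3) is guaranteed to keep the fixed point only when $\sigma$ is at most of the order of the residual.

In this paper we determine the cost of lower precision. Let $N(d,\varepsilon,\sigma)$ be the number of evaluations (1.3) that the best deterministic method needs for (1.1). For fixed $d$ and $a>0$ we prove that

$$N(d,\varepsilon,\varepsilon^a)\asymp L^{\min\{d,k\}}\quad(\varepsilon\to0),\qquad k=\lceil 1/(2a)\rceil. \tag{1.4}$$

Thus, for $d\ge2$, the exact-evaluation order $L$ survives precisely when the evaluations carry at least half as many digits as the answer. The dependence on the dimension is $d^k$, up to a factor $(\ln 2d)^k$, in a range $k\le d\le\varepsilon^{-c}$. Any fixed $\sigma>0$ forces at least $2^d$ evaluations once $L\ge 100d^2+2d\ln(1/\sigma)$. Hence no deterministic modification of the ellipsoid method remains polynomial under a fixed relative error. We count only evaluations, and we do not treat randomized methods.

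Our proofs use two classical tools, the resisting oracle and the centre of gravity method; see [13]. Recursion on the dimension was used by Shellman and Sikorski [14] for the maximum norm. Nested cutting methods and nested hard instances occur in work on limited memory [15, 16]. The decreasing proximal parameters in Theorem 4.2 are related to recursive regularization [17].

There are two new ingredients. The first is a convex function in which each of $k$ search problems is hidden by the error of the next one, which must be solved again after every move. The second is Lemma 4.1: one cutting loop multiplies the proximal parameter by $\sigma^{-2}$ while it only triples the relative error.

## 2 Preliminaries

Let $0<\sigma<1$. A *$\sigma$-evaluation* of a mapping $A$ at $x$ is any vector $v$ with $\|v-Ax\|\le\sigma\|Ax\|$. A *method* knows $d,\varepsilon,\sigma$. It chooses each query point, and finally its output, as an arbitrary function of the preceding replies.

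We define $N(d,\varepsilon,\sigma)$ as the least $n$ such that some method solves (1.1) with at most $n$ $\sigma$-evaluations of $I-T$. The method must succeed for every nonexpansive $T$ with a fixed point in the closed unit ball and for all admissible replies. Clearly $N$ is nondecreasing in $\sigma$ and nonincreasing in $\varepsilon$.

The letter $C$ denotes absolute constants, $B(c,r)$ is a closed ball, and $N_K(x)$ is the normal cone of a convex set $K$ at $x$.

The following facts can be found in [18]. If $f$ is convex and $\nabla f$ is $1$-Lipschitzian, then $\nabla f$ and $I-\nabla f$ are firmly nonexpansive. If $T$ is nonexpansive, then $(I+T)/2=(I+M)^{-1}$ for a maximal monotone operator $M$ with $M^{-1}0=F(T)$. For $\mu>0$, the mappings

$$J_\mu=(I+\mu M)^{-1},\qquad A_\mu=I-J_\mu$$

are firmly nonexpansive, and $A_1=(I-T)/2$. Since $\|A_\nu y\|\le\nu\|v\|$ for $v\in My$, we have

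$$\|A_\nu J_\mu x\|\le(\nu/\mu)\|A_\mu x\|. \tag{2.1}$$

If $z=y+\mu v$ with $v\in My$, then $z+\lambda A_\mu z=y+(1+\lambda)\mu v$. Therefore

$$I-(I+\lambda A_\mu)^{-1}=\frac{\lambda}{1+\lambda}A_{(1+\lambda)\mu}\qquad(\lambda>0). \tag{2.2}$$

**Lemma 2.1** ([19, 20])**.** *Let $G$ be a compact convex set of dimension $m$ with centroid $c$, and let $\langle g,\cdot\rangle$ be nonconstant on $G$. Then*

(i) *each of the two parts into which $\langle g,y-c\rangle=0$ divides $G$ has at least $1/e$ of its $m$-dimensional volume;*

(ii) $\max_{y\in G}\langle g,y-c\rangle\ge\frac1{m+1}\max_{y,y'\in G}\langle g,y-y'\rangle$.

**Lemma 2.2.** *Let $G_1\subset\mathbb R^d$ be a convex body of diameter $\rho$. Let $x_t$ be the centroid of $G_t$, let $g_t$ be any vector, and put $G_{t+1}=\{y\in G_t:\langle g_t,y-x_t\rangle\le0\}$. If $0<\theta<1$ and $n>e\,d\ln(1/\theta)$, then*

$$\max_{t\le n}\langle g_t,y-x_t\rangle\ge-\theta\rho\max_{t\le n}\|g_t\|\quad\text{for all }y\in G_1.$$

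*Proof.* We may assume that all $g_t\ne0$. By Lemma 2.1(i), $G_{n+1}$ has smaller volume than $y+\theta(G_1-y)\subset G_1$. So some point $y'$ of the latter set satisfies $\langle g_t,y'-x_t\rangle>0$ for some $t\le n$. Since $\|y-y'\|\le\theta\rho$, the claim follows. □

We also need a smoothed maximum norm. For $w>0$ and $\zeta\in\mathbb R^m$, put

$$\Psi(\zeta)=\max\left\{\langle\pi,\zeta\rangle-\tfrac w2\|\pi\|^2:\|\pi\|_1\le1\right\}. \tag{2.3}$$

Then $\nabla\Psi(\zeta)$ is the projection of $\zeta/w$ onto the unit ball of $\|\cdot\|_1$. In particular, $\nabla\Psi$ is $1/w$-Lipschitzian and $\langle\nabla\Psi(\zeta),\zeta\rangle\ge0$.

**Remark 2.3.** If $\|\zeta\|_\infty\ge w$, the coordinates of $\nabla\Psi(\zeta)$ are $\operatorname{sign}(\zeta_i)(|\zeta_i|-t)_+/w$, where $t\ge0$ solves $\sum_i(|\zeta_i|-t)_+=w$. Hence $\|\nabla\Psi(\zeta)\|_1=1$ and $t\ge\|\zeta\|_\infty-w$. Coordinates whose absolute values stay at most $\|\zeta\|_\infty-w$ therefore have no influence on $\nabla\Psi(\zeta)$.

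## 3 Lower Bounds for Methods with Perturbations

In this section we prove a lower bound which applies to every deterministic method.

**Theorem 3.1.** *Let $0<\sigma<1$, let $k,m,q$ be positive integers with $km\le d$, and put*

$$\Lambda=1600\,m^2q^{2k}(45m)^{q/m}.$$

*If $\varepsilon\le\sigma^{2k-2}\Lambda^{-6k}$, then $N(d,\varepsilon,\sigma)\ge q^k$. This remains true if $I-T$ is required to be the $1$-Lipschitzian gradient of a convex function.*

*Proof.* Put

$$Q=q^k,\qquad \ell=(45m)^{-q/m},\qquad w=\ell/(100m),$$

so that $\Lambda=16mQ^2/w$. Consider a method which makes at most $Q-1$ evaluations. We treat its output as one more query, so there are at most $Q$ queries. The proof has five steps.

**Step 1:** We construct a family of convex functions. Put

$$\kappa=\sigma\Lambda^{-5},\qquad\rho_j=\frac{\kappa^{j-1}}{3\sqrt m},\qquad E_j=\Lambda^{-4j},\qquad r_j=\frac{E_j}{\rho_j},$$

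so that $r_{j+1}=(\Lambda/\sigma)r_j$. Split the first $km$ coordinates of $x$ into blocks $x^1,\dots,x^k\in\mathbb R^m$, and define

$$z_j=x^j/\rho_j,\qquad y_1=0\in\mathbb R^0,\qquad y_{j+1}=\Lambda(y_j,z_j).$$

Since $\Lambda\kappa\le1$, the linear maps $x\mapsto y_j$ and $x\mapsto(y_j,z_j)$ have norms at most $\Lambda\kappa/\rho_j$ and $1/\rho_j$, respectively.

Call $p_j:\mathbb R^{(j-1)m}\to[0,1]^m$ *admissible* if each component is of class $C^2$, with gradient of norm at most $2Q$ and Hessian of norm at most $14Q^2$. For admissible $p_1,\dots,p_k$, let

$$f(x)=\sum_{j=1}^kE_j\Big[\Psi\big(z_j-p_j(y_j)\big)+7Q^2\|y_j\|^2\Big]. \tag{3.1}$$

If $\|\pi\|_1\le1$, then $7Q^2\|y\|^2-\langle\pi,p_j(y)\rangle$ is convex in $y$. By (2.3), each bracket in (3.1) is therefore convex in $(y_j,z_j)$. Its gradient in these variables is Lipschitzian with constant

$$(1+4mQ^2)/w+28Q^2\le\Lambda.$$

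Thus $f$ is convex and $\nabla f$ is $\beta$-Lipschitzian, where $\beta=2\Lambda E_k/\rho_k^2$. Put $T=I-\nabla f/\beta$.

We claim that

$$\|z_j-p_j(y_j)\|_\infty\ge w\quad\Longrightarrow\quad\|\nabla f(x)\|\ge\frac{r_j}{2\sqrt m}. \tag{3.2}$$

Let $\pi=\nabla\Psi(z_j-p_j(y_j))$. For $l>j$, the $j$th block of $y_l$ is $\Lambda^{l-j}z_j$. So the $j$th block of $\nabla f(x)$ equals $r_j(\pi+cz_j+h)$, where

$$0\le c\le28Q^2\Lambda^{-2},\qquad\|h\|\le4Q\Lambda^{-3}.$$

By Remark 2.3, $\|\pi\|\ge1/\sqrt m$. Also $\langle\pi,z_j\rangle\ge\langle\pi,p_j(y_j)\rangle\ge-1$. Taking the inner product with $\pi/\|\pi\|$ gives

$$\|\pi+cz_j+h\|\ge\frac1{\sqrt m}-c\sqrt m-\|h\|\ge\frac1{2\sqrt m},$$

which proves (3.2).

The function $f$ is coercive in the first $km$ coordinates and independent of the others. Take a minimizer whose other coordinates vanish. By (3.2) it satisfies $\|z_j\|_\infty\le2$ for all $j$, so its norm is at most $2\sqrt m(\sum_j\rho_j^2)^{1/2}\le1$. Hence $T$ has a fixed point in the unit ball.

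**Step 2:** We describe how the $p_j$ are narrowed down. For each *level* $j$ we keep functions $a_i\le b_i$ on $\mathbb R^{(j-1)m}$, for $1\le i\le m$. Initially $a_i=0$ and $b_i=1$. Let $\chi(y)=(1-\|y\|^2)_+^3$. This function is of class $C^2$, with $\|\nabla\chi\|\le2$ and $\|\nabla^2\chi\|\le6$.

A *restriction* of coordinate $i$ at $y_0$, with parameters $0\le s\le s'\le1$, replaces $a_i$ and $b_i$ by

$$a_i+s\,\chi(\cdot-y_0)(b_i-a_i)\quad\text{and}\quad b_i-(1-s')\,\chi(\cdot-y_0)(b_i-a_i).$$

In this way $[a_i(y_0),b_i(y_0)]$ can be replaced by any of its closed subintervals. We call $s'-s$ the *ratio* of the restriction. At every $y$, the new interval lies in the old one, and its length is at least the ratio times the old length. Nothing changes where $\|y-y_0\|\ge1$.

After $t\le Q$ restrictions, $a_i=P(\chi_1,\dots,\chi_t)$, where the $\chi_s$ are translates of $\chi$ and $P:[0,1]^t\to[0,1]$ is affine in each variable. The first and second partial derivatives of such a $P$ are bounded by $1$ and $2$. Hence

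$$\|\nabla a_i\|\le2Q,\qquad\|\nabla^2a_i\|\le8Q^2+6Q\le14Q^2,$$

and likewise for $b_i$. In particular, $p_j=(a_1,\dots,a_m)$ is admissible.

**Step 3:** We define the replies. A query $x$ is processed at the levels $j=k,k-1,\dots$ until it stops. At level $j$, consider the box $Z=\prod_iZ_i$, where

$$Z_i=z_{j,i}-[a_i(y_j),b_i(y_j)].$$

Let $\ell_i$ be the length of $Z_i$. Call $i$ *closed* if $\ell_i<\ell$, and *open* otherwise. First restrict every closed coordinate to a single point at $y_j$. Then proceed as follows.

(a) If all coordinates are closed, the query *passes* level $j$.

(b) Otherwise, if a cut was made at level $j$ for an earlier query whose $(y_j,z_j)$ lies within $w/(3Q)$ of the present one, the query *stops*.

(c) Otherwise, we make a *cut*, and the query *stops*.

A cut consists of the following restrictions at $y_j$. Let $\gamma=1/(8m)$. Among the open coordinates, choose $i_*$ maximizing $\max_{\zeta\in Z_i}|\zeta|-\gamma\ell_i$, and let $t>0$ be the maximum. Put

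$$g=\gamma\ell_{i_*}/4\ge3w.$$

From every other open $Z_i$, remove a piece of length $\gamma\ell_i$ at each end. Afterwards $|\zeta|\le t$ on these intervals. The interval $Z_{i_*}$ has an end segment on which $|\zeta|$ runs through $[t,t+4g]$. If all closed coordinates have absolute value at most $t+2g$, keep the part of this segment where $|\zeta|\in[t+3g,t+4g]$, and put $S=\{i_*\}$. Otherwise keep the part where $|\zeta|\in[t,t+g]$, and let $S$ be the set of closed coordinates.

The product of the ratios of the open coordinates in a cut is at least

$$(\gamma/4)(1-2\gamma)^{m-1}\ge1/(45m). \tag{3.3}$$

After the cut, with $\max\varnothing=0$, we have

$$\max_{i\in S}|\zeta_i|\ge\max_{i\notin S}|\zeta_i|+3w\quad\text{for all }\zeta\in Z. \tag{3.4}$$

We claim that whenever a query stops, its box satisfies

$$\nabla\Psi\text{ is constant on }Z,\quad\text{and}\quad\|\zeta\|_\infty\ge w\text{ for all }\zeta\in Z. \tag{3.5}$$

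In case (c) this follows from (3.4) and Remark 2.3. Indeed, either $S$ is a single coordinate of constant sign, or all coordinates in $S$ are fixed.

In case (b), the endpoints of the intervals just after the earlier cut are $3Q$-Lipschitzian functions of $(y_j,z_j)$. So the present box lies within $w$, in the maximum norm, of the box left by that cut. Thus (3.4) holds with the same $S$ and with $w$ in place of $3w$. Every coordinate which was closed at that cut had length at most $2w<\ell$ at the present query, so it has just been fixed. Hence (3.5) follows in the same way.

Once the query has stopped, we reply $\nabla f(x)/\beta$, where $f$ is formed with the current functions $p_j=(a_1,\dots,a_m)$ of all levels. Each query restricts each coordinate at most once per level, so Step 2 applies.

**Step 4:** We show that no query passes level $1$. Suppose that a query $x$ passes level $j$. Among the queries which have reached level $j$ so far, join two if their points $y_j$ are at distance less than $1$. Let $\Gamma$ be the connected component of $x$.

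Fix a coordinate $i$, and take the first query in $\Gamma$ at which $i$ was closed. Every earlier restriction which changed the $i$th interval at its point $y_j$ came from a query in $\Gamma$. Coordinate $i$ was open at that query, so the restriction belonged to a cut. Hence the product of the ratios of $i$, over the cuts in $\Gamma$ at which $i$ was open, is less than $\ell$. Multiply over $i$, and use (3.3) and $\ell^m=(45m)^{-q}$. It follows that $\Gamma$ contains at least $q$ queries cut at level $j$. Their points $y_j$ lie within $Q$ of that of $x$.

We now prove the following by downward induction on $j$: if $x$ passes level $j$, then at least $q^{k-j+1}$ queries cut at level $k$ have their $y_j$ within $2Q$ of that of $x$. The case $j=k$ has just been shown.

Let $j<k$. Each of the $q$ queries found above passed level $j+1$. It therefore yields $q^{k-j}$ queries cut at level $k$, with $y_{j+1}$ within $2Q$ of its own. By rule (b), the points $y_{j+1}$ of those $q$ queries are more than $\Lambda w/(3Q)>4Q$ apart. So the $q$ families are disjoint. All their members have $y_j$ within $Q+2Q/\Lambda\le2Q$ of that of $x$, which completes the induction.

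A query passing level $1$ would thus require $Q$ other queries. This is impossible.

**Step 5:** We show that the replies are $\sigma$-evaluations for a single mapping. Form $f$ and $T$ with the final functions $p_j$. Let $x$ be a query which stopped at level $j$, and let $\tilde f$ and $\tilde p_l$ be the functions used for its reply. We compare $\nabla f(x)$ and $\nabla\tilde f(x)$ term by term. The quadratic terms agree.

- For $l>j$, the query passed level $l$. Each component of $p_l-\tilde p_l$ is nonnegative and vanishes at $y_l$. So its gradient vanishes there too, and the terms agree.
- For $l=j$, the values of $\nabla\Psi$ agree by (3.5). Only the derivatives of $p_j$ and $\tilde p_j$ differ, and they contribute at most $4Q\Lambda\kappa r_j\le\sigma r_j/\Lambda$.
- For $l<j$, the difference is at most $(2+4Q\Lambda\kappa)r_l\le3r_l$. These terms add up to at most $6\sigma r_j/\Lambda$.

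By (3.5) and (3.2),

$$\|\nabla\tilde f(x)-\nabla f(x)\|\le\frac{7\sigma r_j}{\Lambda}\le\frac{\sigma r_j}{2\sqrt m}\le\sigma\|\nabla f(x)\|.$$

So all replies are admissible for $T$. Finally, every query, including the output, satisfies

$$\|x-Tx\|\ge\frac{r_1}{2\sqrt m\,\beta}=\frac{(\sigma^2\Lambda^{-6})^{k-1}}{12m\Lambda}>\sigma^{2k-2}\Lambda^{-6k}\ge\varepsilon.$$

Hence the method fails. □

Suitable choices of $m$ and $q$ give the following bounds.

**Corollary 3.2.** (i) *Let $a>0$ and let $k$ be an integer with $1\le k\le\lceil1/(2a)\rceil$. There are $c,\varepsilon_0>0$, depending only on $a$, such that*

$$N(d,\varepsilon,\varepsilon^a)\ge c\left(\frac{dL}{\ln2d}\right)^k\quad\text{for }\varepsilon\le\varepsilon_0\text{ and }k\le d\le\varepsilon^{-c}.$$

(ii) *For fixed $d$ and $\sigma\in(0,1)$, we have $N(d,\varepsilon,\sigma)\ge c_dL^d$ for all small $\varepsilon$, where $c_d>0$.*

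(iii) *If $\sigma\in(0,1)$ and $L\ge100d^2+2d\ln(1/\sigma)$, then $N(d,\varepsilon,\sigma)\ge2^d$.*

*Proof.* (i) The number $\eta=1-2a(k-1)$ is positive. Put

$$c_0=\frac{\eta}{12k(2k+3)},\qquad m=\lfloor d/k\rfloor,\qquad q=\left\lceil\frac{c_0mL}{\ln(45m)}\right\rceil.$$

If $d\le\varepsilon^{-c_0}$, then $\ln\Lambda\le(2k+3)c_0L+O(\ln L)$, with a constant depending only on $k$. Hence $6k\ln\Lambda\le\eta L$ for small $\varepsilon$, and Theorem 3.1 applies. It remains to note that $m\ge d/(2k)$.

(ii) Use (i) with $k=d$ and $a=1/(2d)$, since $\varepsilon^a\le\sigma$ for small $\varepsilon$.

(iii) Take $k=d$, $m=1$ and $q=2$. Then $\Lambda\le2^{22+2d}$, so $\Lambda^{6d}\le2^{144d^2}\le e^{100d^2}$. □

## 4 Nested Cutting Methods

We now construct methods which match Corollary 3.2. The first one rests on the following lemma.

**Lemma 4.1.** *Let $A:\mathbb R^d\to\mathbb R^d$ be firmly nonexpansive, $0<\sigma\le1/2$ and $1\le\lambda\le\sigma^{-2}$. Then a $3\sigma$-evaluation of $I-(I+\lambda A)^{-1}$ at any point can be obtained from at most $Cd\ln(1/\sigma)$ $\sigma$-evaluations of $A$.*

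*Proof.* Let $c$ be the point, $z=(I+\lambda A)^{-1}c$ and $R=\|c-z\|=\lambda\|Az\|$. Let $v_0$ be an evaluation at $c$. If $v_0=0$, then $z=c$ and we return $0$. Assume that $v_0\ne0$.

Monotonicity gives $\|Az\|\le\|Ac\|$, and nonexpansiveness gives $\|Ac\|\le\|Az\|+R\le2R$. Hence the ball $G_1=B(c,2\lambda\|v_0\|)$ contains $z$ and has radius at most $6\lambda R$.

Run the procedure of Lemma 2.2 with $\theta=\sigma^8/216$ and $g_t=x_t-c+\lambda v_t$, where $v_t$ is an evaluation at $x_t$. On $G_1$ we have $\|Ax\|\le8\lambda R$, so $\|g_t\|\le18\lambda^2R$. Therefore the function

$$\Phi(y)=\max_t\left\{\langle g_t,y-x_t\rangle+\tfrac14\|y-x_t\|^2\right\}$$

satisfies

$$\Phi(y)\ge-216\,\theta\lambda^3R^2\ge-\sigma^2R^2\quad\text{for all }y\in G_1. \tag{4.1}$$

Fix $t$, and put $u=x_t-z$ and $h=Ax_t-Az$. Then $g_t$ differs from $u+\lambda h$ by at most $\sigma(R+\lambda\|h\|)$. Since $\langle h,u\rangle\ge\|h\|^2$ and $\lambda\sigma^2\le1$,

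$$\langle g_t,u\rangle\ge\|u\|^2+\lambda\|h\|^2-\sigma\lambda\|h\|\|u\|-\sigma R\|u\|\ge\tfrac12\|u\|^2-\sigma R\|u\|.$$

Consequently,

$$\Phi(z)\le\max_{s\ge0}\left(\sigma Rs-s^2/4\right)=\sigma^2R^2.$$

Let $\hat z$ minimize the known function $\Phi$ on $G_1$. As $\Phi-\|\cdot\|^2/4$ is convex, (4.1) yields

$$\tfrac14\|\hat z-z\|^2\le\Phi(z)-\Phi(\hat z)\le2\sigma^2R^2.$$

Thus $\|\hat z-z\|\le3\sigma R$, and we return $c-\hat z$. □

**Theorem 4.2.** *For every positive integer $k$ there are $\sigma_k,C_k>0$ such that*

$$N(d,\sigma^{2k},\sigma)\le C_k\big(d\ln(1/\sigma)\big)^k\quad\text{for all }d\text{ and all }0<\sigma\le\sigma_k.$$

*Proof.* Put $\tau=3^k\sigma$ and assume that $\tau\le1/2$. Let $p\in F(T)$ with $\|p\|\le1$.

**Step 1:** We obtain $\tau$-evaluations of $A_\mu$ for $\mu=\tau^{-i}$, $0\le i\le2k$. Multiplication by a scalar does not change a relative error. So we may start from $A_1=(I-T)/2$ and apply Lemma 4.1 and (2.2) at most $k$ times, each time with $1+\lambda\in\{\tau^{-1},\tau^{-2}\}$. The successive errors are $\sigma,3\sigma,\dots$, none exceeding $\tau$, so these values of $\lambda$ are allowed. One such evaluation costs at most $(Cd\ln(1/\sigma))^k$ evaluations of $I-T$.

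**Step 2:** With $\mu=\tau^{-2k}$ and $\delta=\frac12(2\cdot3^k)^{-2k}$, we find a point $x$ such that $\|A_\mu x\|\le\delta$. Let $x_0=0$ and $x_{t+1}=x_t-v_t$, where $v_t$ is a $\tau$-evaluation of $A_\mu$ at $x_t$. Then $\|x_{t+1}-J_\mu x_t\|\le\tau\|x_t-p\|$. By induction,

$$\|x_t-p\|\le(1+\tau)^t,\qquad\|x_t-J_\mu^t0\|\le(1+\tau)^t-1.$$

The numbers $\|A_\mu J_\mu^t0\|$ are nonincreasing. By firm nonexpansiveness, their squares have sum at most $1$. Hence

$$\|A_\mu x_t\|\le(t+1)^{-1/2}+(1+\tau)^t-1.$$

This is at most $\delta$ if $t=\lceil4\delta^{-2}\rceil$ and $\sigma_k$ is small enough.

**Step 3:** We decrease $\mu$ to $1$. Let $v$ be a $\tau$-evaluation of $A_\mu$ at $x$, and put $x'=x-v$. By (2.1),

$$\|A_{\tau\mu}x'\|\le\|A_{\tau\mu}J_\mu x\|+\|x'-J_\mu x\|\le2\tau\|A_\mu x\|.$$

Replace $(x,\mu)$ by $(x',\tau\mu)$. After $2k$ such steps,

$$\|x-Tx\|=2\|A_1x\|\le2(2\tau)^{2k}\delta=\sigma^{2k}.$$

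We have used $t+2k$ of the evaluations from Step 1, and this number depends only on $k$. □

Next we show that $d$ nested loops suffice for every $\varepsilon$, once $\sigma$ is small in terms of $d$.

**Theorem 4.3.** *If $0<\sigma\le10^{-3}d^{-4}$ and $0<\varepsilon<1$, then*

$$N(d,\varepsilon,\sigma)\le\big(Cd\ln(2d/\varepsilon)\big)^d.$$

*Proof.* We may assume that $\sigma=10^{-3}d^{-4}$. We evaluate $A=(I-T)/2$. If a reply has norm at most $\varepsilon/4$, the query solves (1.1) and the whole method stops. Suppose that this does not happen within the stated number of evaluations.

Put $\eta_m=\frac18\sqrt{m/d}$. Let $K$ be a given compact convex set of dimension $m$ and diameter at most $4$. By induction on $m$, we construct a procedure which returns $x\in K$, $v\ne0$ and $n\in N_K(x)$ such that

$$\|v-Ax\|\le3\sigma\|v\|,\qquad\|v+n\|\le\eta_m\|v\|. \tag{4.2}$$

For $m=0$, make one evaluation and take $n=-v$.

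Let $m\ge1$. By Brouwer's theorem there is $z\in K$ with $-Az\in N_K(z)$. Starting with $G=K$, we maintain a compact convex set $G\subset K$, of diameter $\rho$, such that

$$K\cap B(z,\sigma\rho)\subset G. \tag{4.3}$$

**Step 1:** We treat the case $\rho\le\sigma\varepsilon/4$. Let $v$ be an evaluation at a point of $G$. Since $\|v\|>\varepsilon/4$, we have $\|v-Ax\|\le3\sigma\|v\|$ for all $x\in G$. The pair $(z,-Az)$ shows that there are $x\in G$ and $n\in N_K(x)$ with $\|v+n\|\le3\sigma\|v\|$. Choosing such a pair needs no further evaluation, and it satisfies (4.2).

**Step 2:** If $\rho>\sigma\varepsilon/4$, we either obtain (4.2) or remove at least the fraction $1/(2e)$ of the volume of $G$. Let $c$ be the centroid of $G$, let $u$ be a unit vector along a chord of length $\rho$, and put $\theta=1/(12d^{5/2})$. The point $c$ lies in the relative interior of $K$. Apply the procedure to the $(m-1)$-dimensional set

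$$K'=\{x\in K\cap B(c,\theta\rho):\langle u,x-c\rangle=0\},$$

obtaining $x,v,n'$. By the sum rule for normal cones [21, Corollary 23.8.1],

$$n'=n+su+t(x-c),\qquad n\in N_K(x),\quad s\in\mathbb R,\quad t\ge0,$$

where $t=0$ unless $\|x-c\|=\theta\rho$. If $\|v+n\|\le\eta_m\|v\|$, return $x,v,n$.

Otherwise let $g=(v+n)/\|v+n\|$, and note that $\|v\|\le8\sqrt d\,\|v+n\|$. Monotonicity gives $\langle Ax+n,z-x\rangle\le0$. Since $\|z-x\|\le2\rho$, every $y\in B(z,\sigma\rho)$ satisfies

$$\langle g,y-x\rangle\le49\sigma\sqrt d\,\rho\le\theta\rho/\sqrt{2d}. \tag{4.4}$$

Put $b=\langle g,c-x\rangle_+/(\theta\rho)$ if $t>0$, and $b=0$ otherwise. Since $u$ is orthogonal to $x-c$,

$$1-\langle g,u\rangle^2-b^2\le\frac{\|v+n'\|^2}{\|v+n\|^2}\le\frac{\eta_{m-1}^2}{\eta_m^2}=1-\frac1m.$$

Thus $b\ge1/\sqrt{2d}$ or $|\langle g,u\rangle|\ge1/\sqrt{2d}$.

In the first case, (4.4) gives $\langle g,y-c\rangle\le0$ on $B(z,\sigma\rho)$. Intersect $G$ with this half-space and use Lemma 2.1(i).

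In the second case, (4.4) gives $\langle g,y-c\rangle\le2\theta\rho$ on $B(z,\sigma\rho)$, and we intersect $G$ with this half-space. By Lemma 2.1(ii),

$$h:=\max_{y\in G}\langle g,y-c\rangle\ge\frac{\rho}{(d+1)\sqrt{2d}}>4d\theta\rho.$$

Shrink the part $\{y\in G:\langle g,y-c\rangle\ge0\}$ by the factor $1-1/(2d)$ towards a point where $h$ is attained. The image lies in the removed part, and its volume is at least $1/(2e)$ times that of $G$.

In both cases (4.3) is preserved, because the diameter does not increase.

**Step 3:** We count the evaluations. By (4.3), $G$ contains $z+(\sigma\rho/4)(K-z)$. While Step 2 applies, the volume of $G$ is therefore at least $(\sigma^2\varepsilon/16)^m$ times that of $K$. So Step 2 is performed at most $Cd\ln(2d/\varepsilon)$ times. By induction, the procedure in dimension $d$ stays within the stated number of evaluations.

Finally, apply it to $K=B(0,2)$, and let $p\in F(T)$ with $\|p\|\le1$. By (4.2), $\|n\|\ge7\|v\|/8$. Hence $\|x\|=2$ and $\langle n,x-p\rangle\ge\|n\|$. Then

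$$0\le\langle Ax,x-p\rangle\le3\left(\tfrac18+3\sigma\right)\|v\|-\tfrac78\|v\|<0,$$

a contradiction. So the method must have stopped at a solution of (1.1). □

Combining the upper and lower bounds, we obtain the main result.

**Theorem 4.4.** *Let $a>0$ and $k=\lceil1/(2a)\rceil$.*

(i) *For every fixed $d$, we have $N(d,\varepsilon,\varepsilon^a)\asymp L^{\min\{d,k\}}$ as $\varepsilon\to0$.*

(ii) *There are $c_a,C_a,\varepsilon_a>0$ such that*

$$c_a\left(\frac{dL}{\ln2d}\right)^k\le N(d,\varepsilon,\varepsilon^a)\le C_a(dL)^k$$

*for $\varepsilon\le\varepsilon_a$ and $k\le d\le\varepsilon^{-c_a}$. The upper bound holds for every $d$.*

(iii) *For fixed $d$ and fixed $0<\sigma\le10^{-3}d^{-4}$, we have $N(d,\varepsilon,\sigma)\asymp L^d$ as $\varepsilon\to0$.*

*Proof.* If $\sigma=\varepsilon^a$, then $\sigma^{2k}\le\varepsilon$. So Theorem 4.2 and Corollary 3.2(i) give (ii), and hence (i) for $d\ge k$. For $d<k$, use Theorem 4.3 and Corollary 3.2(i) with $d$ in place of $k$. Part (iii) follows from Theorem 4.3 and Corollary 3.2(ii). □

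**Corollary 4.5.** *Let $\sigma:(0,1)\to(0,1)$ be any function. The following are equivalent:*

(i) *there are $s,\varepsilon_0>0$ such that $N(d,\varepsilon,\sigma(\varepsilon))\le(dL)^s$ for all $d$ and all $\varepsilon\le\varepsilon_0$;*

(ii) *there is $a>0$ such that $\sigma(\varepsilon)\le\varepsilon^a$ for all small $\varepsilon$.*

*Proof.* Theorem 4.4(ii) shows that (ii) implies (i). Suppose that (i) holds and (ii) fails, and take an integer $d>s$. There are arbitrarily small $\varepsilon$ with $\sigma(\varepsilon)>\varepsilon^{1/(2d)}$. For these, Theorem 4.4(i) gives $N(d,\varepsilon,\sigma(\varepsilon))\ge c_dL^d$, which contradicts (i). □

**Remark 4.6.** (1) The same orders hold for finding a point with $\|\nabla f(x)\|\le\varepsilon$ from $\sigma$-evaluations of $\nabla f$ alone. Here $f$ is convex, $\nabla f$ is $1$-Lipschitzian, and $f$ has a minimizer in the unit ball. Take $T=I-\nabla f$ for the upper bounds, and use the last sentence of Theorem 3.1 for the lower bounds.

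(2) They also hold for the nonexpansive case of the problem in [6]. Let $\varphi$ be a bifunction on a closed convex subset of $\mathbb R^d$ satisfying (A1)–(A4) of [6], with resolvent $R_r$. Let $A$ be $\alpha$-inverse-strongly monotone on $\mathbb R^d$, let $0<r<2\alpha$, and put $T_0=R_r(I-rA)$. Let $T_1,T_2,\dots$ be nonexpansive mappings of $\mathbb R^d$, and assume that $EP(\varphi,A)\cap\bigcap_{n\ge1}F(T_n)$ meets the unit ball.

By [1, 22], this set equals $F(T)$ for the nonexpansive mapping $T=\sum_{n\ge0}2^{-n-1}T_n$. So the upper bounds apply, with the error and the residual measured for $I-T$. The lower bounds already occur for $\varphi\equiv0$ on $\mathbb R^d$, $r=\alpha=1$ and $T_n\equiv T_0$.

(3) We have not removed the factor $(\ln2d)^k$ in Theorem 4.4(ii). For fixed $\sigma>10^{-3}d^{-4}$, we have proved the lower bound of order $L^d$ but not a matching upper bound.
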